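# The Price of Perishability in Dietary Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dietary planning model of Hespanhol and Aswani, a family buys whole packages of perishable ingredients under a budget that renews every period. We ask how long food must keep before the family does nearly as well as if nothing spoiled. With one budget, shelf life $L$ loses a $\Theta(L^{-1/2})$ fraction of the long-run utility in the worst case, however many recipes and ingredients there are. This rate is exact when prices are within a constant factor of the budget, and exact up to $\sqrt{\log L}$ otherwise. With $d\ge2$ budgets, such as money and carrying weight, no fixed shelf life suffices: the fraction that can be guaranteed in the limit is exactly $1/d$. A deterministic algorithm attains these guarantees, and beating the factor $1/d$ is NP-hard for every fixed $d\ge 2$.

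## I. Introduction

Storage lets a household separate shopping from cooking. An opened package can serve several meals, and the ingredients of a meal can be bought on whichever days they fit the budget. Spoilage limits both benefits. This paper determines how quickly they are recovered as shelf life grows.

### A. Dietary Planning and Shelf Life

Hespanhol and Aswani [1] couple integer choices of recipes to integer purchases of packages that last two periods. They remark that other lifetimes could be modeled, but do not study their effect. Later meal planning models treat package sizes and waste [2] or integer servings [3]. In inventory theory, base-stock policies for one product are asymptotically optimal as its lifetime grows [4], and joint replenishment with given demands and a fixed lifetime has constant-factor approximations [5]. We know of no earlier bound on the loss caused by a finite shelf life when menus and packages are chosen together.

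Let $C$ be the largest cost, in budgets, of buying one period's menu from an empty pantry. With $k$ ingredients, the classical technique of rounding a basic solution bounds the relative loss by $O(kC/L)$. This says nothing unless the shelf life exceeds the number of ingredients. Our first contribution removes $k$. For one budget the loss is $O(\sqrt{\kappa C/L})$, where $\kappa\le\ln(2+L/C)$, and $\kappa$ is constant if prices are within a constant factor of the budget. Instances with constant $\kappa$ lose $\Omega(\sqrt{C/L})$.

### B. Approximation Algorithms for Packing

The generalized packing integer program of [1] allows several purchasing constraints. The ratio stated there grows with the number of constraints, and hence with the horizon and with $k$. For ordinary packing programs with $d$ rows and width $W$, the integrality gap is $O(d^{1/W})$ [6], [7], and there is an approximation scheme for each fixed $d$ [8].

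Our second contribution shows that perishability turns a gap of this order into both a real loss and a computational barrier. For long shelf lives, the worst-case loss factor is exactly $d$ when $W=1$ and is $\Theta(d^{1/W})$ in general. Factors of this size are NP-hard to beat even for fixed $d$.

### C. Outline

Section II gives the model. Section III develops the rounding algorithm, Section IV constructs matching instances, and Section V proves hardness.

## II. Dietary Planning with a General Shelf Life

### A. Model

There are $m$ recipes and $k$ ingredients. All data are nonnegative. The *menus* and *baskets* available in one period are

$$X=\{x\in\mathbb Z_+^m:Fx\le h\},\qquad Y=\{y\in\mathbb Z_+^k:Vy\le W\mathbf 1\}.$$

The rows of $F$ describe nutrition and cooking time, and $X$ is finite. The matrix $V\in[0,1]^{d\times k}$ has no zero column, and $W$ is a positive integer. Any instance in which each package is affordable can be scaled to have $W=1$. The diet model of [1] has $d=1$.

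Menu $x$ consumes the vector $Px$ of possibly fractional packages. A *plan* is a sequence $(x_n,y_n)\in X\times Y$, $n\in[N]$, obeying the variety limits $\sum_nx_n\le Nf$. Its utility is $\sum_n(v^{\mathsf T}x_n+w^{\mathsf T}y_n)$. It is *fresh* if its consumption can be allocated to its purchases so that a package bought in period $n$ is used only in periods $n,\dots,n+L-1$. Let $\mathrm{OPT}_L$ be the limit superior, as $N\to\infty$, of the best utility per period of a fresh plan.

The dynamics of [1] are the case $L=2$ of the window condition

$$\sum_{j=n-L+1}^{n}(y_j-Px_j)\ge0\quad\text{for all }n,\tag{1}$$

where terms with $j\le0$ vanish. We show below that (1) implies freshness. The plans we construct satisfy (1), and our impossibility results cover all fresh plans. Every theorem therefore holds under either definition.

The benchmark is

$$\mathrm{OPT}_\infty=\max\{v^{\mathsf T}\bar x+w^{\mathsf T}a:\ \bar x\in\operatorname{conv}X,\ a\in\operatorname{conv}Y,\ P\bar x\le a,\ \bar x\le f\}.\tag{2}$$

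Averaging over time shows that (2) bounds the utility per period even without spoilage. Theorem 1(a) shows that it is the long-run nonperishable optimum.

Call $b_i=\max_lV_{li}$ the *price* of ingredient $i$, and set

$$C=\max\Big\{1,\ \max_{x\in X}b^{\mathsf T}\lceil Px\rceil\Big\},\qquad Q=\frac1{\min_ib_i},\qquad \kappa=\ln\big(2+\min\{Q,L/C\}\big).$$

For example, $C\le3$ if a menu has at most three meals and the packages for any one meal have total price at most 1. We also write $Y_1=\{y\in\mathbb Z_+^k:b^{\mathsf T}y\le1\}\subseteq Y$.

### B. Cycles and Rotations

A *cycle* consists of $L$ menus and $L$ baskets with $P\sum x_n\le\sum y_n$. A *rotation* is a finitely supported distribution on cycles with $\mathbb E\sum x_n\le Lf$. Its *value* is its expected utility divided by $L$.

**Proposition 1.** *A rotation of value $z$ gives, for every $N$, a fresh plan that satisfies (1) and has utility $Nz-O(1)$. The constant depends on the rotation but not on $N$.*

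*Proof.* Repeat a cycle of probability $p$ consecutively $\lfloor pN/L\rfloor$ times, and omit the cooking in its first and last repetitions. Leave unused periods idle. The variety limits hold, and at most three repetitions' worth of utility is lost per cycle. A window that contains any cooking lies within the run of one cycle. It contains each basket of that cycle once and each menu at most once, so (1) holds.

For freshness, take any set $S$ of periods. Cover it by disjoint windows of length $L$, each ending at the latest element of $S$ not yet covered. By (1), the consumption in $S$ is at most the purchases in these windows, and each such purchase is usable in some period of $S$. This is Hall's condition for the required allocation. ∎

## III. Rounding Algorithm

Each distinct menu in a cycle may leave packages unfinished, so a cycle should use few menus. We achieve this by requiring each cycle to reproduce only a few linear statistics of the ideal purchases.

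### A. Cycles with Few Menus

Let $(\bar x,a)$ be feasible for (2), and write $\bar x=\sum_j\lambda_jx^j$ as a convex combination of menus with positive weights. Define *menu columns* $a^j=Px^j$. For each $i$ with $(a-P\bar x)_i>0$, add the $i$-th unit vector as a further column, with weight $(a-P\bar x)_i$. Then $a=\sum_j\lambda_ja^j$, and $b^{\mathsf T}\lceil a^j\rceil\le C$ for all $j$. Discard the ingredients with $a_i=0$, which no column uses.

Given a nonnegative matrix $M$ with $s-1$ rows and no zero column, define the polytope

$$\Lambda=\Big\{\lambda'\ge0:\ M\sum_j\lambda'_ja^j=Ma,\quad\sum_{\text{menu }j}\lambda'_j=1\Big\}.$$

> **Algorithm 1: Rounding to a rotation**
>
> **Require:** weights $\lambda$, matrix $M$, scale $T>0$.
> 1. Write $\lambda$ as the mean of a distribution on vertices $\lambda'$ of $\Lambda$.
> 2. For each such vertex, put $a'=\sum_j\lambda'_ja^j$ and buy $\lfloor Ta'\rfloor+2\sum_{j:\lambda'_j>0}\lceil a^j\rceil$, split into $L$ baskets.
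> 3. Cook menu $x^j$ exactly $\lfloor T\lambda'_j+\omega\rfloor$ times, where $\omega$ is uniform on $[0,1)$.
> 4. Return the list of resulting cycles with their probabilities.

Call $a'\ge0$ *admissible* if $Ma'=Ma$ and $\sum_{i:a'_i>0}b_i\le sC$.

**Proposition 2.** *Suppose that $0<T\le L-s$, and that $\lfloor Ta'\rfloor$ splits into at most $L-5sC$ baskets for every admissible $a'$. Then Algorithm 1 returns a rotation of value at least $(T/L)(v^{\mathsf T}\bar x+w^{\mathsf T}a)$.*

*Proof.* A vertex has a support $S$ of size at most $s$, so its vector $a'$ is admissible. The second term in Step 2 has price at most $2sC$. Next Fit packs it into at most $4sC+1\le5sC$ baskets of $Y_1$, so $L$ baskets suffice in total.

Step 3 uses at most $T+s\le L$ periods. It consumes at most

$$Ta'+\sum_{j\in S}a^j\le\lfloor Ta'\rfloor+2\sum_{j\in S}\lceil a^j\rceil,$$

since $\sum_{j\in S}\lceil a^j\rceil$ is at least 1 wherever $a'$ is positive. Each outcome is thus a cycle. The expected sum of menus is $T\bar x\le Lf$, and the expected purchases are at least $Ta$. ∎

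### B. Statistics That Control Packing

The next proposition expresses the grouping technique of bin packing [9], [10] as a linear map.

**Proposition 3.** *Let $a\in\operatorname{conv}Y_1$ be positive and let $0<\delta<1/3$. There is a nonnegative matrix $M$ with no zero column and $g+1$ rows, where*

$$g\le1+\frac{\ln(1+\min\{Q,1/\delta\})}{\ln(1+\delta)},$$

*with the following property. If $a'\ge0$, $Ma'=Ma$ and $T>0$, then $\lfloor Ta'\rfloor$ splits into at most $T/(1-3\delta)+2g$ baskets of $Y_1$.*

*Proof.* Order the ingredients by decreasing price. Partition $(0,\|a\|_1]$ into consecutive left-open intervals $J_i$ of length $a_i$, and put $\beta=b_i$ on $J_i$. Then $\beta$ is nonincreasing and $\int\beta=b^{\mathsf T}a\le1$. Hence $\beta(z)\le1/z$ and $\|a\|_1\le Q$.

Let $z_q=(1+\delta)^q-1$, and take the least $g\ge1$ with $z_g\ge\min\{\|a\|_1,1/\delta\}$. Put $I_q=(z_{q-1},z_q]$ for $q\in[g]$ and $I_*=(z_g,\infty)$. Thus $|I_1|=\delta$ and $|I_{q+1}|=(1+\delta)|I_q|$. Define

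$$M_{qi}=|I_q\cap J_i|/a_i,\qquad M_{*i}=b_i|I_*\cap J_i|/a_i.$$

Assign $\lfloor Ta'_i|I\cap J_i|/a_i\rfloor$ packages of ingredient $i$ to each of these $g+1$ intervals $I$. If $J_i$ meets $l$ intervals, at most $l-1$ of its packages remain. So at most $g$ packages remain altogether, and each gets its own basket. Since $Ma'=Ma$, interval $I_q$ receives at most $T|I_q|$ packages, and $I_*$ receives total price at most $T\int_{I_*}\beta$. The at most $T\delta$ packages of $I_1$ also get their own baskets.

To pack $I_2,\dots,I_g$, take a random basket of $Y_1$ with mean $a$, and an independent uniform $\omega\in(0,1]$. Send each package of ingredient $i$ to the point at relative position $\omega$ in $J_i$. If that point lies in $I_q$ with $q<g$, replace the package by a *$q$-slot* of price $\beta(z_q)\le b_i$. Otherwise delete it. The resulting pattern of slots has price at most 1, and its expected number of $q$-slots is $|I_q|$.

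By Carathéodory's theorem, a distribution on at most $g$ patterns has the same expectations. Multiply its weights by $T(1+\delta)$ and round up. This gives at most $T(1+\delta)+g$ baskets containing at least $T|I_{q+1}|$ slots of each kind $q$. Every package of $I_{q+1}$ fits in a $q$-slot. So $I_1,\dots,I_g$ occupy at most $T(1+2\delta)+g$ baskets.

Packages of $I_*$ have price at most $\delta$. Add them to these baskets by First Fit. The total price of all assigned packages is at most

$$T\delta+T(1+\delta)\sum_{q<g}\int_{I_q}\beta+T\int_{I_*}\beta\le T(1+2\delta).$$

If a new basket is opened, all but one of these baskets are filled beyond $1-\delta$. In either case they number at most $T(1+2\delta)/(1-\delta)+g\le T/(1-3\delta)+g$. Adding the $g$ baskets for unassigned packages completes the proof. ∎

### C. Guarantees

**Theorem 1.** *There are rotations whose values are at least the following fractions of $\mathrm{OPT}_\infty$. Hence each is a lower bound on $\mathrm{OPT}_L/\mathrm{OPT}_\infty$.*

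*(a) $1-6(k+1)C/L$.*

*(b) $\dfrac1d\Big(1-15\sqrt{\kappa C/L}\Big)$, if $W=1$.*

*(c) $\Omega(d^{-1/W})$, with an absolute constant, if $L\ge48d^2C$.*

*Suppose also that linear functions can be maximized over $X$ within a factor $1-\varepsilon$ in deterministic polynomial time. Then $1-\varepsilon$ times the value in (b) can be attained deterministically in time polynomial in $L$ and the input size.*

The last hypothesis holds, for example, when $F$ has a fixed number of rows [8].

*Proof.* We may assume that the claimed fraction is positive. Start from an optimal solution of (2).

(a) Take $M$ to be the identity, so that $s\le k+1$ and $a'=a$. The vector $a$ is a convex combination of at most $s$ baskets, so $\lfloor Ta\rfloor$ splits into at most $T+s$ baskets. Apply Proposition 2 with $T=L-6sC$.

(b) Assign each ingredient to a row in which its column attains the value $b_i$. This splits every basket into $d$ baskets of $Y_1$. After dividing the solution by $d$, we may therefore assume that $a\in\operatorname{conv}Y_1$.

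Put $\rho=\sqrt{\kappa C/L}<1/15$. Then $L>C$ and $\kappa>1$. Choose a rational $\delta\in[2\rho,3\rho]$, and take $M$ from Proposition 3. Since $1/\delta\le L/C$ and $\ln(1+\delta)\ge3\delta/4$,

$$s=g+2\le3+\frac{4\kappa}{3\delta}\le\frac{7\kappa}{3\delta}.$$

Proposition 2 applies with $T=(1-3\delta)(L-7sC)$, and

$$1-\frac TL\le3\delta+\frac{49\rho^2}{3\delta}\le15\rho.$$

(c) We use two published facts.

- The integrality gap bound of [6], [7] states that $\max_{y\in Y}c^{\mathsf T}y\ge c^{\mathsf T}a'/\Gamma$ whenever $c,a'\ge0$ and $Va'\le W\mathbf 1$, where $1\le\Gamma=O(d^{1/W})$. Since $\operatorname{conv}Y$ is downward closed, separation gives $a'\in\Gamma\operatorname{conv}Y$.
- The Steinitz lemma [11] states that vectors of norm at most 1 in a $d$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $d$.

Take $M=V$, so that $s=d+1$, and let $a'$ be admissible. At most $6dsC$ ingredients in its support have price at least $1/(6d)$. By the first fact and Carathéodory's theorem, their packages in $\lfloor Ta'\rfloor$ fit in $\Gamma T+6dsC+1$ baskets.

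Apply the Steinitz lemma, in the maximum norm, to the columns of the other packages minus their mean. Cut the resulting order into $\lceil2T\rceil$ runs of nearly equal length. Each run has load at most $W/2+1/(6d)+1/3\le W$ in every row, so it is a basket. In total we use at most $(\Gamma+2)T+6dsC+2$ baskets. Since $6dsC+2+5sC\le24d^2C\le L/2$, Proposition 2 applies with $T=L/(2\Gamma+4)$.

For the algorithmic claim, solve (2) with $Y_1$ in place of $Y$. This linear program has one variable per menu or basket and $k+m+2$ constraints. Separation for its dual consists of linear maximization over $X$ and a knapsack problem over $Y_1$. The ellipsoid method with approximate separation, as in [10], gives a $(1-\varepsilon)$-optimal solution of polynomial support. Only the menus in that support are needed in the definition of $C$. The Carathéodory decompositions take polynomial time, and each use of $\omega$ has polynomially many distinct outcomes, which we enumerate. ∎

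## IV. Matching Lower Bounds

Our instances create a conflict. Filling baskets well requires many recipes to be in use at once, while every recipe in use has an upkeep cost.

### A. Staples and Spices

We take $w=0$ and make the variety limits slack. Ingredients are of two kinds. A *staple* $(e,i)$ has a type $e\in[E]$ and a color $i\in[r]$. Each recipe also has $c$ private *spices* and uses an amount $\xi\in(0,1]$ of each. A spice has the all-ones column in $V$. A basket is *matched* if it contains two staples of the same type and different colors.

Fix a fresh plan and an allocation. Delete all wholly unused packages, and pad the plan so that $L$ divides $N$. Cut time into blocks of length $L$, and let $S_t$ be the set of recipes cooked in block $t$ or $t+1$. Packages bought in block $t$ are used only by recipes in $S_t$. Every recipe in $S_t$ needs each of its spices to be bought in block $t-1$, $t$ or $t+1$. If $\sigma$ spice packages are bought, then

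$$\sum_t|S_t|\le3\sigma/c,\qquad\sigma\le WN.\tag{3}$$

We need the following standard sparsity property of random regular hypergraphs.

**Proposition 4.** *Let $r\ge2$, $D\ge1$ and $\alpha=1/(21rD^2)$. For every $\nu$ there is a $D$-regular, $r$-partite, $r$-uniform hypergraph with $\nu$ vertices in each part, possibly with repeated edges, such that every vertex set $S$ with $|S|\le\alpha\nu$ meets at most $2|S|$ edges in two or more vertices.*

*Proof.* Take the union of $D$ independent uniformly random perfect matchings. A violating set of size $l$ contains $2l$ pairs of vertices, each lying in an edge of a specified matching, and pairs from the same matching are disjoint. Exposing the pairs in turn shows that a given choice occurs with probability at most $(\nu-l)^{-2l}\le(2/\nu)^{2l}$. The failure probability is therefore at most

$$\sum_{1\le l\le\alpha\nu}\binom{r\nu}{l}\binom{D\binom l2}{2l}\Big(\frac2\nu\Big)^{2l}\le\sum_{1\le l\le\alpha\nu}\Big(\frac{21rD^2l}{4\nu}\Big)^l\le\sum_{l\ge1}4^{-l}<1.\qquad∎$$

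In the *hypergraph instance*, the recipes are the vertices and the types are the $E=D\nu$ edges. A recipe $u$ in part $i$ uses one package of $(e,i)$ for every edge $e\ni u$. A menu consists of at most one recipe, cooked once. Staple demands are integral, so we may choose an integral allocation for them. Then every staple package bought is consumed entirely by one cooking.

**Proposition 5.** *In a hypergraph instance in which no basket holds more than $r$ staples, the number of matched baskets in the plan is at most*

$$\frac{2r^2(r-1)}{D}N+\frac{3L\sigma}{c\alpha\nu}.$$

*Proof.* By (3), the blocks with $|S_t|>\alpha\nu$ contain at most $3L\sigma/(c\alpha\nu)$ periods.

Consider any other block. A *link* is an edge together with two of its vertices that lie in $S_t$. By Proposition 4, every $S\subseteq S_t$ contains at most $r(r-1)|S|$ links. By Hall's theorem, each link can be assigned to one of its two vertices so that no vertex receives more than $r(r-1)$ links.

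Every matched basket of the block gives a link. If that link has edge $e$ and is assigned to a vertex $u$ in part $i$, then the basket contains $(e,i)$, which only $u$ consumes. The number of baskets giving this link is thus at most the number of times $u$ is cooked in blocks $t$ and $t+1$.

Summing over links and blocks gives at most $2r(r-1)$ times the total number of cookings. There are at most $rN/D$ cookings, since each consumes $D$ staples. ∎

Now suppose that the $r$ staples of each type form a basket, and that $\sum_uv_u=Ez$. Buy each of these baskets and cook each recipe at rate $1/E$. The spices need $c\xi r/D$ further baskets per period. If $D\ge r$, rescaling gives a feasible solution of (2), so

$$\mathrm{OPT}_\infty\ge z/(1+c\xi).\tag{4}$$

### B. One Budget

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all integers $L\ge C_0\ge11$, some instance with $d=W=1$, $Q\le3$ and $C\le C_0$ satisfies*

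$$\mathrm{OPT}_L\le\big(1-c_0\sqrt{C_0/L}\big)\,\mathrm{OPT}_\infty.$$

*Proof.* Use the hypergraph instance with $r=2$, $D=16$, $c=C_0-10$ and $\nu=\lfloor\sqrt{L/C_0}\rfloor$. Give the two staples of type $e\in[16\nu]$ the prices

$$\frac12\pm\frac{e}{128\nu}\in\Big[\frac38,\frac58\Big].$$

The utility of a recipe is the total price of its staples. Then $Q\le3$ and $C\le10+c$, a basket holds at most two staples, and (4) holds with $z=1$.

The utility of a plan equals the total price of the staples it buys. A basket with a spice has no room for a staple. In an unmatched basket the staples cost at most $1-1/(128\nu)$, because their total price is a multiple of $1/(128\nu)$ and equals 1 only for a matched pair.

If $\sigma\ge c\alpha\nu N/(12L)$, the utility per period is at most $1-c\alpha\nu/(12L)$. Otherwise Proposition 5 allows at most $N/2+N/4$ matched baskets, and the utility per period is at most $1-1/(512\nu)$.

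Since $c\ge C_0/11$ and $\alpha$ is an absolute constant, both losses are $\Omega(\sqrt{C_0/L})$. Neither depends on $\xi$, so taking $\xi$ small in (4) finishes the proof. ∎

### C. Several Budgets

With one budget, an unmatched basket can be almost full. Additional budgets can prevent this. The construction below is in the spirit of the reductions for multidimensional packing in [12].

**Proposition 6.** *Let $r>W\ge1$ and $d=\binom rW$. The staples can be given columns in $[0,1]^d$, with prices at least $3/4$, such that:*

1. *the $r$ staples of each type form a basket;*
2. *every basket has at most $r$ staples;*
3. *every unmatched basket has at most $W$ staples.*

*Proof.* Index the rows by the $W$-element subsets $R\subseteq[r]$, and put $\eta_e=(4rW)^{e-E-1}$. In row $R$, give $(e,i)$ the entry $1-r\eta_e$ if $i\in R$, and $\eta_e$ otherwise. Note that $r\eta_e\le1/(4W)$. The staples of type $e$ have total load $W-Wr\eta_e+(r-W)\eta_e\le W$ in each row, which proves the first claim.

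Take any $W+1$ staples from a basket. If they had at most $W$ colors, a row containing those colors would have load at least $(W+1)(1-1/(4W))>W$. So a basket with more than $W$ staples has no repeated color, which proves the second claim.

Suppose these $W+1$ staples also had distinct types, the largest being $e$. The row formed by the colors of the other $W$ staples would have load at least $W-Wr\eta_{e-1}+\eta_e>W$. Hence two of them share a type, and the basket is matched. ∎

**Theorem 3.** *Let $r>W\ge1$, $d=\binom rW$ and $\varepsilon>0$. There is a constant $C_0=C_0(r,\varepsilon)$ such that for every $L$, some instance with $C\le C_0$, $Q\le2$ and $k=O_{r,\varepsilon}(L)$ satisfies*

$$\mathrm{OPT}_L\le(W/r+\varepsilon)\,\mathrm{OPT}_\infty.$$

*Proof.* Use the hypergraph instance with $c=1$, the columns of Proposition 6, and $v_u=D$. Then $C\le D+1$, and (4) holds with $z=r$. The utility of a plan is its number of staples. By (3) and Propositions 5 and 6,

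$$\mathrm{OPT}_L\le W+\frac{2r^4}{D}+\frac{3rWL}{\alpha\nu}.$$

Choose $D$ large in terms of $r$ and $\varepsilon$, then $\nu$ as a large multiple of $L$, and then $\xi$ small. ∎

For $W=1$ we have $r=d$. Since $\kappa C/L\to0$ as $L\to\infty$ with $C$ bounded, Theorems 1(b) and 3 show that the best limiting guarantee valid for every bound on $C$ is exactly $1/d$.

For general $W$ and $d$, take the largest $r\ge W$ with $\binom rW\le d$, and repeat rows as needed. Then $d<(3(r+1)/W)^W$, so $W/r<6d^{-1/W}$. Thus Theorem 1(c) is tight up to an absolute constant. (If $r=W$, the trivial bound $\mathrm{OPT}_L\le\mathrm{OPT}_\infty$ suffices.)

## V. Computational Hardness

For fixed $d$, and under the hypothesis on $X$ in Theorem 1, the nonperishable problem (2) can be solved within a factor $1-\varepsilon$. One uses the same ellipsoid argument, with the scheme of [8] for $Y$. Perishability rules this out.

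We use the hardness of Label Cover [13], [14], in its regular form [15]. An instance is a bipartite graph on $U\cup Z$, regular on each side, with a map $\pi_{uz}:\Sigma_U\to\Sigma_Z$ on each edge. A labeling satisfies an edge if the map sends the label of $u$ to the label of $z$. For every $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\gamma$ fraction of the edges. Our agreement tests follow the multi-prover idea of [15].

**Theorem 4.** *Fix $r>W\ge1$, $d=\binom rW$ and $\varepsilon>0$. It is NP-hard to distinguish $\mathrm{OPT}_L\ge r-\varepsilon$ from $\mathrm{OPT}_L\le W+\varepsilon$. This holds even when $C/L\le\varepsilon$, $Q\le2$, $L$ is polynomially bounded, and a menu is any choice of at most one recipe from each of several disjoint groups.*

*Proof.* A *test* is a tuple $\psi=(z,u_1,\dots,u_r)$ in which the $u_i$ are neighbors of $z$, with repetition allowed. Let $H$ be the number of tests. Each $u\in U$ occupies exactly $c=rH/|U|$ positions in tests. Put $L=KH$ for a large constant integer $K$.

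The types are the pairs $(\psi,\zeta)$ with $\zeta\in\Sigma_Z$. Use the columns of Proposition 6, whose entries have polynomial bit length. The recipes are the pairs $(u,\ell)\in U\times\Sigma_U$, grouped by $u$. For each position $u_i=u$ in a test $\psi=(z,u_1,\dots,u_r)$, recipe $(u,\ell)$ uses $1/H$ of a package of the staple with type $(\psi,\pi_{uz}(\ell))$ and color $i$. It also has $c$ spices, with $\xi=1/L$. Its utility is the total amount $c/H$ of staples that it consumes.

A menu opens at most $rH$ staples and $rH$ spices. Hence $C/L\le2r/K$.

*Satisfiable instances.* Cook the menu given by a satisfying labeling $(K-r)H$ times. For each test, buy $K-r$ baskets holding all $r$ colors of the type given by the label of $z$. Use the other $rH$ baskets for spices. This is a cycle of value $r(K-r)/K$. Fix $K$ so that this is at least $r-\varepsilon$ and $2r/K\le\varepsilon$.

*Instances of value at most $\gamma$.* Fix a fresh plan as in Section IV-A. In block $t$, give $u$ the list $\{\ell:(u,\ell)\in S_t\}$. A test *passes* if the lists at two different positions contain labels with the same projection to $z$. Let $p_t$ be the fraction of tests that pass.

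In any basket of block $t$, the staples of failing tests form an unmatched basket, so there are at most $W$ of them. The staples of any one test are consumed at rate at most $r/H$ per period. So the staples of passing tests bought in block $t$ contribute at most $2Lrp_t$ to the utility. The utility per period is therefore at most $W+2r\bar p$, where $\bar p$ is the average of the $p_t$.

By (3), the average of $|S_t|$ is at most $3WL/c=3WK|U|/r$. Call a list *long* if it has more than $A$ labels. By regularity, the fraction of tests involving a long list is at most $r|S_t|/(A|U|)$, which averages to at most $3WK/A$.

Now fix a block and positions $i\ne j$. Let $p$ be the fraction of tests that pass at these positions and have no long list. Label each $u$ uniformly from its list, or arbitrarily if the list is empty. Label each $z$ by choosing a uniform neighbor, independently drawing a label from its list in the same way, and projecting that label. A uniform edge, together with the neighbor chosen by its endpoint $z$, has the distribution of $(z,u_i,u_j)$ in a uniform test. The expected fraction of satisfied edges is thus at least $p/A^2$, so $p\le A^2\gamma$.

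Summing over pairs of positions gives

$$\bar p\le3WK/A+r^2A^2\gamma.$$

Choose $A$ large and then $\gamma$ small, so that $2r\bar p\le\varepsilon$. ∎

Linear maximization over $X$ is trivial on these instances. For $W=1$, Algorithm 1 therefore achieves the ratio $(1-O(\sqrt\varepsilon))/d$ on them. The constant $1/d$ is optimal unless $\mathrm P=\mathrm{NP}$.

## VI. Conclusion

With one budget, the worst-case loss from perishability decays as $L^{-1/2}$, independently of the numbers of recipes and ingredients. With $d\ge2$ budgets, a factor $d$ can be lost until the shelf life is proportional to the number of ingredients, and the same factor is the threshold of efficient approximation. If shelf lives differ between ingredients, the guarantees apply with $L$ equal to the shortest.

These results concern long horizons, with variety limits proportional to the horizon, and the guarantees are informative only when $L$ is large compared with $C$. Theorems 1(b) and 2 agree up to a constant when $Q$ is bounded. We have not determined whether the factor $\sqrt\kappa$ is necessary when $Q$ is unbounded.
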